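# Near-Optimal Simultaneous Perturbation for Noisy M♮-Convex Resource Allocation Down to the Rounding Scale

Claude

*Autonomous unpublished manuscript*

***Abstract*— Suppose that at most $K$ indivisible units are allocated among $p$ users, and that the loss is measured at feasible allocations with noise of variance at most $\sigma^2$. Assume that the loss has an M♮-convex extension that is $G$-Lipschitz in the $\ell_1$ norm. For every accuracy $\varepsilon$ above $pG$ times a polylogarithmic factor, we give a simultaneous perturbation algorithm that finds an $\varepsilon$-optimal allocation with $\tilde O(p^2(1+\sigma^2/\varepsilon^2))$ measurements. The budget enters only through logarithms. For $K\ge p$, Gaussian noise and $\varepsilon$ below a constant fraction of $KG$, every method needs $\Omega(p^2\sigma^2/\varepsilon^2)$ measurements. Methods that observe only differences along single transfers need $\Omega(p^3\sigma^2/\varepsilon^2)$. In this class of losses, an error below a constant fraction of $pG$ requires exponentially many measurements. If fractional allocations can be measured, the upper bound holds for every $\varepsilon>0$.**

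***Keywords*— Stochastic optimization; SPSA; resource allocation; M♮-convexity; minimax rate.**

## I. Introduction

Many allocation decisions, such as the number of servers at each station of a network, can be evaluated only by simulation. Each run returns one noisy value of the total loss, and the number of runs is the main cost of optimization. In smooth continuous problems with $p$ variables, simultaneous perturbation stochastic approximation (SPSA) saves a factor of $p$ over finite differences [20]. Wang and Spall [23], following [5], carried SPSA to the integer grid. They proved almost sure convergence under an inner product condition, suggested that the saving might survive, and named resource allocation as a target. This paper asks how much can be saved there.

We work with M♮-convexity, the standard notion of convexity for allocation problems [14]. It covers separable costs, costs attached to nested groups of users, and convex network flow costs. In economics it corresponds to gross substitutes.

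Much of the work on noisy discrete convex optimization concerns the different classes of submodular and L♮-convex functions [7], [11], [24]. The closest result to ours is due to Oki and Sakaue [17]. For discrete M♮-convex losses with unit range and unit sub-Gaussian noise, their greedy method reaches any expected error $\varepsilon$ with $O(pK^3/\varepsilon^2)$ measurements. For general convex losses measured at real points, with measurements of unit second moment, Obozov et al. [16] obtain $\tilde O(p^{2+1/\sqrt2}/\varepsilon^2)$. Convexity alone cannot give $p^2/\varepsilon^2$. Rajaraman and Han [18] prove a lower bound of order $p^{5/2}/\varepsilon^2$ for small $\varepsilon$, and [16] extends it to every convex body.

We consider grid losses that have a $G$-Lipschitz M♮-convex extension. No smoothness or strong convexity is assumed, and the interactions among users are unknown. The results are as follows.

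1. For $\varepsilon$ above $pG$ times a polylogarithmic factor, $\tilde O(p^2(1+\sigma^2/\varepsilon^2))$ measurements at feasible grid points suffice (Theorem 1). We call $pG$ the rounding scale, since it bounds the cost of rounding a fractional allocation.
2. For $K\ge p$, Gaussian noise and $\varepsilon$ below a constant fraction of $KG$, the term $p^2\sigma^2/\varepsilon^2$ is optimal up to logarithms. Finite differences along single transfers need $p$ times as many measurements (Theorem 3).
3. For $K\ge p$, reaching a small constant fraction of the rounding scale on the whole class takes exponentially many measurements (Theorem 3). The restriction on $\varepsilon$ disappears if real points can be measured (Corollary 1).

For the smaller class of discrete M♮-convex losses, we do not determine the optimal rate below the rounding scale.

The main new tool is a transport inequality for M♮-convex functions (Theorem 2). Its proof adapts Razborov's random function argument [19], combined with the use of slices, which goes back to Berkowitz [1], and with the usual multiscale bound on transport costs [2]. The algorithm also has familiar ingredients. It moves by pairwise transfers [6] and learns curvature from function values [4], [9], [21]. Its covariance is built from Lewis weights [10], and its center follows a form of exponentiated gradient descent [8], [13].

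Section II states the problem and the algorithm. Section III proves the upper bounds, Section IV proves the lower bounds, and Section V concludes.

## II. Problem Formulation

### A. Losses and Measurements

For a positive integer $K$, let

$$S=\Big\{x\in\mathbb R^p:\ x\ge0,\ \sum_i x_i\le K\Big\},\qquad \Theta=S\cap\mathbb Z^p .$$

We write $\|\cdot\|$ for the $\ell_1$ norm and apply $\lfloor\cdot\rfloor$ coordinatewise. Let $e_1,\dots,e_p$ be the unit vectors, $e_0=0$ and $V=\{0,\dots,p\}$. The *transfers* are the vectors in

$$\mathcal D=\{e_i-e_j:\ 0\le j<i\le p\}.$$

The index $0$ stands for unused budget. Note that $|\mathcal D|\le p^2$.

A closed proper convex function $f$ on $\mathbb R^p$ is *M♮-convex* if it has the following exchange property. Whenever $x,y\in\operatorname{dom}f$ and $x_i>y_i$, there is $j$, with $j=0$ or $x_j<y_j$, such that for all small $t>0$,

$$f(x-t(e_i-e_j))+f(y+t(e_i-e_j))\le f(x)+f(y).$$

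We use three standard facts [14], [15]. Here $f^*$ is the convex conjugate, and $\phi$ is called submodular if $\phi(r\vee r')+\phi(r\wedge r')\le\phi(r)+\phi(r')$.

**(F1)** A closed proper convex $f$ is M♮-convex if and only if $r\mapsto f^*(r_1-r_0,\dots,r_p-r_0)$ is submodular on $\mathbb R^V$.

**(F2)** Adding a closed convex function of one coordinate, or of $\sum_ix_i$, preserves M♮-convexity if the sum is proper. Indicators of closed intervals are allowed.

**(F3)** If $f$ is M♮-convex with compact domain, then $x\mapsto\min_y\{f(y)+G\|x-y\|\}$ is M♮-convex and $G$-Lipschitz.

Fact (F3) follows from (F1), since the operation restricts the conjugate to the sublattice $\{|r_i-r_0|\le G\text{ for all }i\}$.

Let $\mathcal L$ be the class of losses $L=f|_\Theta$, where $f:\mathbb R^p\to\mathbb R$ is M♮-convex and $|f(x)-f(y)|\le G\|x-y\|$. By applying (F3) to the restriction of $f$ to $S$, we may assume that

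$$f_{\min}:=\min_S f=\min_{\mathbb R^p}f .$$

A loss on $\Theta$ is *discrete M♮-convex* if it has the exchange property with $t=1$. Every such loss with $|L(\theta+e_i)-L(\theta)|\le G$ throughout $\Theta$ belongs to $\mathcal L$. Indeed, its integer infimal convolution with $G\|\cdot\|$ agrees with it on $\Theta$ and is discrete M♮-convex on $\mathbb Z^p$. The convex closure of that convolution is the required extension [14, Ch. 6].

A measurement at $\theta\in\Theta$ returns $L(\theta)$ plus noise. Given the past and $\theta$, the noise has mean zero and variance at most $\sigma^2$. The algorithm knows $p,K,G,\sigma$, and we count only measurements. The notation $\tilde O$ hides powers of the logarithms of $p$, $K$, $1+\sigma/G$, $1+G/\varepsilon$ and the inverse failure probability.

### B. Motivation: Two Users

Consider $f(x)=|x_1+x_2-K/2|+sx_1$, where $s$ is tiny. A perturbation that stays nearly optimal must be short in the direction $(1,1)$. Yet the sign of $s$ shows only over long moves along $(1,-1)$. No single perturbation size serves both purposes. We therefore learn a size $u_d$ for every transfer $d$ and perturb along all transfers at once.

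### C. Basic Algorithm

Rescale the loss so that $G=1$, and put

$$N=16(p+K+\sigma),\qquad \ell=\lceil\log N\rceil .$$

The absolute constants $c_1,c_2\le1$ and $C_1,C_0\ge1$ are chosen in that order, the first two small and the last two large. We assume $C_0\ell^8p\le\varepsilon<K$.

One *run* receives $\theta\in\Theta$, a number $\gamma\in[\varepsilon,K]$ and an estimate $\hat L$ such that

$$L(\theta)\le f_{\min}+\gamma,\qquad |\hat L-L(\theta)|\le\gamma. \tag{1}$$

Its goal is to halve $\gamma$. Its parameters are

$$b=\gamma+8\sigma,\qquad L_0=\hat L-2\gamma-b,\qquad n=\lceil C_1\ell^{16}p^2b^2/\gamma^2\rceil,$$

$$\eta=\frac{c_1}{\ell\sqrt n},\quad \alpha=\frac{c_2}{\ell^7\sqrt n},\quad q=3\ell,\quad U=N^6,\quad \Gamma=N^{10},\quad \pi_k=\frac{(1+1/n)^{-k}}{\Gamma p^2}.$$

Taking $C_0$ large ensures that

$$\gamma\ge30p,\qquad \sqrt n\le b\le N/2,\qquad b\le f_{\min}-L_0\le4b. \tag{2}$$

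The constraints are handled by the known penalty

$$h(x)=N^3\Big[\sum_i(1-x_i)_++\Big(\sum_ix_i-K+1\Big)_+\Big],$$

which is at least $N^3$ outside $S$. The map

$$x\mapsto\mathbf 1+\big(1-(p+1)/K\big)x \tag{3}$$

sends $S$ into $\{h=0\}$ and moves each point by at most $3p$. Let $x^0$ be the image of $\theta$. The run works with the logarithm of

$$W(x)=f(\lfloor x\rfloor)+h(x)-L_0\ \ge\ b .$$

Taking the logarithm keeps the effect of a very bad allocation small.

**Step 0:** For every $d\in\mathcal D$, set $u_d=U$, $\rho_d=1/U$ and $Z_d=0$. Perform Steps 1–4 for $k=0,\dots,n-1$.

**Step 1:** Let $P$ be the positive definite matrix minimizing

$$J(P,u)=-\log\det P+\frac1q\sum_d\big(u_d^2\,d^TPd\big)^q .$$

Draw $\Delta_k\sim\mathcal N(0,P^{-1})$. Put $v_d=(d^TPd)^{-1/2}$ and $z_d=v_d\,d^TP\Delta_k$. Each $z_d$ is standard normal.

**Step 2:** Put $Q_k=1+\pi_k\sum_d\cosh(\eta Z_d/\rho_d)$ and

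$$\hat\theta_k=x^0-\frac{\Gamma\pi_{k+1}}{Q_k}\sum_d\frac{\sinh(\eta Z_d/\rho_d)}{\rho_d}\,d,\qquad Y_k=\hat\theta_k+\Delta_k .$$

**Step 3:** Form an estimate $\hat s$ of $\log W(Y_k)$. If $Y_k\notin S$, take $\hat s=\log h(Y_k)$ without measuring. Otherwise let $\bar y$ be the median of $32\ell+1$ measurements at $\lfloor Y_k\rfloor\in\Theta$, and let $y_1,\dots,y_\ell$ be further measurements there. Put

$$\hat W=\max\{b,\ \bar y+h(Y_k)-L_0\},\qquad \zeta_i=1-\frac{y_i+h(Y_k)-L_0}{\hat W},$$

$$\hat s=\log\hat W-\sum_{j=1}^{\ell}\frac{\zeta_1\cdots\zeta_j}{j}.$$

**Step 4:** Let $A_d$ and $B_d$ be $\hat sz_d$ and $\hat s(z_d^2-1)$, each clipped to $[-\ell\sqrt n,\ell\sqrt n]$. Add $A_d/v_d$ to $Z_d$. Call $d$ *active* if $u_d\ge v_d/2$ and $u_d\ge1/U$. For active $d$, update

$$u_d\leftarrow\min\{U,\ u_d(1-q\alpha B_d)^{1/(2q)}\}.$$

Then set $\rho_d\leftarrow\max\{\rho_d,1/u_d\}$ for all $d$.

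**Step 5:** Choose $k\in\{0,\dots,n-1\}$ uniformly. Return $\lfloor Y_k\rfloor$ if $Y_k\in S$, and $\theta$ otherwise.

The full algorithm starts with $\theta=0$ and $\gamma=K$, and repeats the following stage while $\gamma>\varepsilon$. It estimates $L(\theta)$, performs $O(\log(\ell/\delta))$ runs, and estimates the loss of each output to within $\gamma/8$. Here $\delta$ is the allowed failure probability, and the estimates are medians of sample means. It then replaces $\theta$ by the output with the smallest estimate and $\gamma$ by $3\gamma/4$.

## III. Convergence Properties

**Theorem 1.** There are absolute constants $C_0,C$ with the following property. Let $L\in\mathcal L$, $0<\delta<1$ and $\ell=\lceil\log(16(p+K+\sigma/G))\rceil$, and let the noise be as in Section II-A. If $\varepsilon\ge C_0\ell^8pG$, then the algorithm makes at most

$$C\,\ell^{18}\log^2(\ell/\delta)\;p^2\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)$$

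measurements, all in $\Theta$. With probability at least $1-\delta$, it returns $\theta\in\Theta$ with $L(\theta)\le f_{\min}+\varepsilon\le\min_\Theta L+\varepsilon$.

For costs $D:\mathcal D\to[0,\infty)$, define the *transport cost* of $w\in\mathbb R^p$ by

$$\|w\|_D=\min\Big\{\sum_d|a_d|D(d):\ \sum_da_dd=w\Big\}.$$

We first bound such costs using M♮-convexity. We then show that they control the error of a run.

### A. A Transport Inequality

For a convex function $F$, let

$$\beta(x,g)=F(x)+F^*(g)-g\cdot x\ \ge0 .$$

This vanishes exactly when $g$ is a subgradient of $F$ at $x$.

**Theorem 2.** Let $F:\mathbb R^p\to\mathbb R$ be M♮-convex and let $0<\kappa\le M$. Suppose that $F$ has subgradients at $x$ and at $y$ of maximum norm at most $\kappa$. Let $g$ be any random vector with $\|g\|_\infty\le M$, and put $D(d)=\mathbb E|g\cdot d|$. Then, for an absolute constant $C$,

$$\|y-x\|_D\le C\log(2p)\log(2M/\kappa)\,\big(\mathbb E\beta(x,g)+\mathbb E\beta(y,g)+\kappa\|y-x\|\big).$$

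The point is that a single system of transfers from $x$ to $y$ is cheap on average over all values of $g$.

We begin with set functions. If $\mu$ is submodular on the subsets of $V$ and $\mu(\emptyset)=\mu(V)=0$, its Lovász extension is

$$\hat\mu(r)=\int_{\mathbb R}\mu(\{i:r_i\ge t\})\,dt .$$

It is convex, positively homogeneous and submodular [12]. We write $w(X)=\sum_{i\in X}w_i$.

**Lemma 1.** Let $\mu$ be as above, and let $w\in\mathbb R^V$ satisfy $|w(X)|\le\mu(X)$ for all $X\subseteq V$. If $\Pi$ is the partition of $V$ generated by sets $X_1,\dots,X_m$, then

$$\sum_{X\in\Pi}|w(X)|\le4\sum_{j=1}^m\mu(X_j).$$

*Proof.* Let $\Pi_j$ be generated by $X_1,\dots,X_j$, and let $n_j=\mathbf 1_{X_1}+\dots+\mathbf 1_{X_j}$. Let $\xi_j\in\{0,1\}^V$ assign an independent fair bit to each cell of $\Pi_j$. For any integer $t$ and any $\xi\in\{0,1\}^V$,

$$\{n_j+\xi\ge t+1\}=\{n_j\ge t+1\}\cup\{n_j=t,\ \xi=1\}.$$

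On the slice $\{n_j=t\}$, membership in $X_j$ is determined by membership in the earlier sets. Thus $\xi_j$ and $\xi_{j-1}$ have the same law on each slice. By this and subadditivity,

$$\mathbb E\hat\mu(n_j+\xi_j)=\mathbb E\hat\mu(n_j+\xi_{j-1})\le\mathbb E\hat\mu(n_{j-1}+\xi_{j-1})+\mu(X_j).$$

Since $\xi_0$ is constant on $V$, the vector $r=n_m+\xi_m$ satisfies $\mathbb E\hat\mu(r)\le\sum_j\mu(X_j)$.

Let $X_+$ be the union of the cells $X\in\Pi$ with $w(X)>0$. Obtain $r'$ from $r$ by flipping the bits on $X_+$. Then $r'$ has the law of $r$, and $r\vee r'-r\wedge r'=\mathbf 1_{X_+}$. The hypothesis gives $w(V)=0$ and $|s\cdot w|\le\hat\mu(s)$ for all $s\in\mathbb R^V$. Hence

$$\tfrac12\sum_{X\in\Pi}|w(X)|=w(X_+)\le\hat\mu(r\vee r')+\hat\mu(r\wedge r')\le\hat\mu(r)+\hat\mu(r').$$

Take expectations. Q.E.D.

*Proof of Theorem 2.* We may assume that the right side is finite. Index all vectors by $V$, giving a point $x$ the coordinate $x_0=-\sum_{i\ge1}x_i$ and a gradient $g$ the coordinate $g_0=0$. Put $w=y-x$. Then $w(V)=0$ and $|w|:=\sum_{i\in V}|w_i|\le2\|y-x\|$.

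*Reduction to a set function.* Let $g^x,g^y$ be the given subgradients. For $r\in\mathbb R^V$, define

$$\phi(r)=\max_{x'}\{(g^x+r)\cdot(x'-x)-F(x')+F(x)\},$$

where $x'$ ranges over the points with $x'_i$ between $x_i$ and $y_i$ for every $i\in V$. By (F1) and (F2), $\phi$ is submodular. It is unchanged when a constant vector is added to $r$, and

$$\phi\ge\phi(0)=0,\qquad|\phi(r)-\phi(r')|\le|w|\,\|r-r'\|_\infty,\qquad\phi(g-g^x)\le\beta(x,g).$$

Put $t=4\kappa$, and let $s$ be $g^y-g^x$ shifted by a constant into $[0,t]^V$. At $r=s$ the maximum is attained by $y$. So $\phi(s+r)\ge\phi(s)+r\cdot w$ for all $r$.

Define the submodular set function $\lambda(X)=\phi(2t\mathbf 1_X)/(2t)$. Write $(a\,|\,a')$ for the vector equal to $a$ on $X$ and to $a'$ elsewhere. Apply submodularity to the pair $(2t\,|\,0)$, $(t\,|\,s)$ and to the pair $(2t\,|\,s)$, $s+t\mathbf 1$. This gives

$$\phi(2t\,|\,0)+\phi(t\,|\,s)\ge\phi(2t\,|\,s)+\phi(t\,|\,0),$$

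$$\phi(2t\,|\,s)+\phi(s)\ge\phi(t\,|\,s)+\phi(s+t\mathbf 1_X).$$

Adding these yields $\phi(2t\mathbf 1_X)\ge t\,w(X)$. Hence $\lambda(X)\ge\max\{0,w(X)/2\}$, and $\mu(X)=4\lambda(X)-w(X)$ satisfies the hypotheses of Lemma 1.

Next we bound $\hat\mu(g)$. For nonnegative $r\in2t\mathbb Z^V$, submodularity applied to $r$ and $2t\mathbf 1$ gives

$$\phi(r)\ge2t\,\lambda(\{r\ge2t\})+\phi((r-2t\mathbf 1)_+).$$

Iterating and using shift invariance, we get $\hat\lambda\le\phi$ on $2t\mathbb Z^V$. Any $r$ is the mean of a random point of this lattice within maximum distance $2t$ of $r$. By convexity, $\hat\lambda(r)\le\phi(r)+2t|w|$. Therefore $\hat\lambda(g)\le\beta(x,g)+9\kappa|w|$. Also,

$$-g\cdot w=\beta(y,g)-\beta(x,g)+F(x)-F(y)\le\beta(y,g)-\beta(x,g)+\kappa|w| .$$

Combining the two bounds,

$$m:=\mathbb E\hat\mu(g)\le3\,\mathbb E\beta(x,g)+\mathbb E\beta(y,g)+37\kappa|w|. \tag{4}$$

*Summing over scales.* For a nonempty proper subset $X$ of $V$, let $\nu(X)$ be the expected length of the set of thresholds $a$ with $\{g\ge a\}=X$. Then $\sum_X\nu(X)\mu(X)=m$. The sets separating $i$ from $j$ have total mass $D_{ij}=\mathbb E|g_i-g_j|$.

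Put $\Lambda=\log(4|V|^2)$. Given $R>0$, draw a Poisson family of sets with intensity $\Lambda\nu/R$. With probability at least $3/4$, it separates all pairs with $D_{ij}\ge R$. With probability at least $1/2$, its $\mu$-values sum to at most $2\Lambda m/R$. So some family has both properties.

Choose such a family for each $R_j=2^{1-j}M$, $1\le j\le j_*=\lceil\log_2(2M/\kappa)\rceil$. Let $\Pi_j$ be generated by the first $j$ families, with $\Pi_0=\{V\}$ and $R_0=2M$. The cells of $\Pi_j$ have $D$-diameter at most $R_j$, and Lemma 1 gives

$$\sum_{X\in\Pi_j}|w(X)|\le16\Lambda m/R_j .$$

By linear programming duality, $\|y-x\|_D=r\cdot w$ for some $r$ with $|r_i-r_j|\le D_{ij}$ for all $i,j$. Let $r^j$ be constant on each cell of $\Pi_j$ and equal to $r$ at one point of that cell. Then $r^j-r^{j-1}$ is constant on the cells of $\Pi_j$ and bounded by $2R_j$. Since $r^0\cdot w=0$ and $\|r-r^{j_*}\|_\infty\le\kappa$, telescoping gives

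$$r\cdot w\le32\Lambda mj_*+\kappa|w| .$$

Now use (4). Q.E.D.

### B. Analysis of One Run

Fix a run whose input satisfies (1), and let $\mathbb E_k$ denote expectation given the history before iteration $k$. In this subsection, $C$ denotes absolute constants that do not depend on $c_2$, $C_1$ or $C_0$.

Fix measurable subgradient selections $\partial f$ and $\partial h$, and put

$$g_k=\partial f(\lfloor Y_k\rfloor)+\partial h(Y_k),\qquad\tilde g_k=g_k/W(Y_k).$$

Then $\|g_k\|_\infty\le2N^3$ and $|\tilde g_k\cdot d|\le N^3$.

The function $J(\cdot,u)$ is strictly convex and has compact sublevel sets. Its first-order condition is

$$P^{-1}=\sum_d\tau_dv_d^2\,dd^T,\qquad\tau_d=(u_d/v_d)^{2q}.$$

Multiply by $P$ and take the trace, or apply both sides to $P\Delta_k$. This gives

$$\sum_d\tau_d=p,\qquad u_d\le2v_d,\qquad\Delta_k=\sum_d\tau_dv_dz_d\,d. \tag{5}$$

Since $q\alpha|B_d|\le1/2$, we always have $1/(2U)\le u_d\le U$. It follows that $\tau_dv_d^2\le pU^2$ and $\|\hat\theta_k-x^0\|\le2\Gamma U$. Also $W(x)\le N^5(1+\|x\|)$. Consequently

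$$v_d\le N^C,\qquad\mathbb E_k\|Y_k\|\le N^C,\qquad\mathbb E_k(\log W(Y_k))^4\le C\ell^4. \tag{6}$$

The next lemma shows that rounding to the grid creates a bias no larger than the statistical error.

**Lemma 2.** For every $k$ and $d$, we have $\mathbb E_k(A_d^2+B_d^2)\le C\ell^2$ and

$$\big|\mathbb E_kA_d-v_d\mathbb E_k[\tilde g_k\cdot d]\big|+\big|\mathbb E_kB_d-v_d\mathbb E_k[z_d\,\tilde g_k\cdot d]\big|\le\frac{C\ell}{\sqrt n}.$$

*Proof.* We drop the subscripts $k$ and $d$. Let $\psi$ be $z$ or $z^2-1$.

*Measurement noise.* If $Y\notin S$, then $r=h(Y)/N^3\ge1$ and $\|Y\|\le K+2r$. Hence $0\le W(Y)-h(Y)\le3Nr$, and $|\hat s-\log W(Y)|\le1/N$.

Suppose $Y\in S$. By the Chebyshev and Azuma–Hoeffding inequalities, $|\bar y-L(\lfloor Y\rfloor)|\le2\sigma$ except with conditional probability $N^{-4}$. Condition on $Y$ and on a first batch for which this holds. Given the earlier factors, each $\zeta_i$ has mean $\bar\zeta=1-W(Y)/\hat W\in[-1/4,1/4]$ and second moment at most $1/4$. So $\zeta_1\cdots\zeta_j$ has mean $\bar\zeta^j$ and $L^2$ norm at most $2^{-j}$. Since

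$$\log W(Y)=\log\hat W-\sum_{j\ge1}\bar\zeta^j/j,$$

the estimate $\hat s$ has conditional bias at most $1/N$ and mean squared error at most $C$.

By (6), the second moment of $\hat s\psi$ off the exceptional event is at most $C\ell^2$. Clipping therefore changes its mean by at most $C\ell/\sqrt n$. On the exceptional event the clipped value is bounded by $\ell\sqrt n\le\ell N$. This proves the second moment bound. It also shows that $\mathbb EA$ and $\mathbb EB$ are within $C\ell/\sqrt n$ of the corresponding $\mathbb E[\psi\log W(Y)]$.

*Rounding.* Write $Y=Y'+td$ with $t=vz$. The Gaussian vector $Y'$ is independent of $t$, and we condition on it. Put

$$a(t)=f(\lfloor Y'+td\rfloor)-L_0,\qquad s(t)=\partial f(\lfloor Y'+td\rfloor)\cdot d,\qquad H(t)=h(Y'+td).$$

Along this line, $W=a+H$ and $\tilde g\cdot d=(s+H')/W$ almost everywhere. Increasing $t$ by one adds exactly $d$ to $\lfloor Y'+td\rfloor$, so

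$$a(t)-a(t-1)\le s(t)\le a(t+1)-a(t). \tag{7}$$

Moreover $|a(t)-a(t')|\le2$ when $|t-t'|\le1$. Integrating (7) shows that $\tilde a(t)=a(0)+\int_0^ts$ satisfies $|\tilde a-a|\le4$. Thus $\tilde W=\tilde a+H$ is Lipschitz, and

$$|\log\tilde W-\log W|\le8/b,\qquad|(\log\tilde W)'-\tilde g\cdot d|\le(8/b)\,|\tilde g\cdot d| .$$

Gaussian integration by parts gives

$$\mathbb E[z\log\tilde W]=v\,\mathbb E(\log\tilde W)',\qquad\mathbb E[(z^2-1)\log\tilde W]=v\,\mathbb E[z(\log\tilde W)'].$$

Since $b\ge\sqrt n$, it remains to prove that

$$v\,\mathbb E[(1+|z|)\,|\tilde g\cdot d|]\le C\ell. \tag{8}$$

We have $|\tilde g\cdot d|\le|s|/a+|H'|/(b+H)$. The second term is the absolute derivative of $\log(b+H)$. By convexity of $H$, this nonnegative function has at most two monotone pieces. By (7) and $a\ge b$, the first term is at most

$$2|\log a(t+1)-\log a(t)|+2|\log a(t)-\log a(t-1)| .$$

On each coset of $\mathbb Z$ the sequence $a$ is convex, so $\log a$ also has at most two monotone pieces there. Sum over each coset and integrate over the cosets. For every $R>0$, we obtain

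$$\int_{-R}^R|\tilde g\cdot d|\,dt\le C\sup_{|t|\le R+1}\log W(Y'+td).$$

Split the Gaussian integral into the regions $(j-1)v\le|t|<jv$. Given $Y'$, the left side of (8) is then at most

$$C\sum_{j\ge1}(1+j)e^{-(j-1)^2/2}\big(\ell+\log j+\log(1+\|Y'\|)\big).$$

Averaging over $Y'$ and using (6) proves (8). Q.E.D.

**Lemma 3.** Put $D(d)=\sum_k\mathbb E|\tilde g_k\cdot d|$. For every fixed $x$ with $\|x-x^0\|\le N^2$,

$$\sum_k\mathbb E[\tilde g_k\cdot(Y_k-x)]\le\frac{Cp\ell}{\alpha}+C\ell^{7/2}\alpha\sqrt n\,\|x-x^0\|_D .$$

*Proof.* We split $Y_k-x$ into the perturbation $\Delta_k$ and the displacement $\hat\theta_k-x$ of the center.

*The perturbation.* The function $\Phi(u)=\min_PJ(P,u)$ is nondecreasing in each $u_d$, and $\Phi(tu)=\Phi(u)+2p\log t$ for $t>0$. Its net decrease during the run is therefore at most $2p\log(2U^2)$. Evaluating $J$ at the old $P$ shows that one iteration decreases $\Phi$ by at least $\alpha\sum_{d\text{ active}}\tau_dB_d$. Hence

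$$\sum_k\sum_{d\text{ active}}\tau_dB_d\le Cp\ell/\alpha .$$

By (5), $\mathbb E_k[\tilde g_k\cdot\Delta_k]=\sum_d\tau_dv_d\mathbb E_k[z_d\,\tilde g_k\cdot d]$. The terms are of three kinds.

- If $d$ is active, Lemma 2 replaces its term by $\tau_d\mathbb E_kB_d$, with error at most $C\tau_d\ell/\sqrt n$.
- If $u_d<v_d/2$, then $\tau_d\le N^{-4}$, and Lemma 2 bounds the term by $C\ell N^{-4}$.
- In the remaining case $v_d\le2/U$, and the term is at most $2\tau_dN^{-3}$.

Since $\sqrt n\le1/\alpha$, summation gives

$$\sum_k\mathbb E[\tilde g_k\cdot\Delta_k]\le Cp\ell/\alpha. \tag{9}$$

*The center.* Before $\rho_d$ is updated, $\eta Z_d/\rho_d$ changes by $\iota=\eta A_d/(v_d\rho_d)$. By (5), $v_d\rho_d\ge1/2$. So $|\iota|\le2c_1$, and Lemma 2 gives

$$\big|\mathbb E_k\iota-\eta\,\mathbb E_k[\tilde g_k\cdot d]/\rho_d\big|+\mathbb E_k\iota^2\le1/n$$

once $c_1\le1/2$ is small enough. We fix $c_1$ accordingly.

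For $|\iota|\le1$, we have $\cosh(t+\iota)\le(1+\iota^2)\cosh t+\iota\sinh t$. Increasing $\rho_d$ can only decrease $\cosh(\eta Z_d/\rho_d)$. Since $(1+1/n)\pi_{k+1}=\pi_k$, the definition of $\hat\theta_k$ yields

$$\mathbb E_kQ_{k+1}\le Q_k\Big(1-\frac\eta\Gamma\,\mathbb E_k[\tilde g_k\cdot(\hat\theta_k-x^0)]\Big).$$

By Jensen's inequality and $\log Q_0\le1/\Gamma$,

$$\sum_k\mathbb E[\tilde g_k\cdot(\hat\theta_k-x^0)]\le\frac{1-\Gamma\,\mathbb E\log Q_n}{\eta}. \tag{10}$$

Choose a representation $x-x^0=\sum_da_dd$ that attains $\|x-x^0\|_D$ and uses linearly independent transfers. These transfers form a forest on $V$, so $|a_d|\le\|x-x^0\|$ and $\sum_d|a_d|\le N^3$.

From now on, $Z_d$ and $\rho_d$ denote final values. We have $\sum_d|a_d|\rho_d\le2N^9\le\Gamma$, and the definition of $Q_n$ gives

$$\eta|Z_d|/\rho_d\le\log Q_n+C\ell .$$

By Lemma 2, $\mathbb EZ_d$ is within $C\ell\sqrt n\,\mathbb E\rho_d$ of $\sum_k\mathbb E[\tilde g_k\cdot d]$. Therefore

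$$\sum_k\mathbb E[\tilde g_k\cdot(x^0-x)]\le\frac\Gamma\eta\,\mathbb E\log Q_n+C\ell^2\sqrt n\sum_d|a_d|\,\mathbb E\rho_d. \tag{11}$$

*The transfer sizes.* Fix $d$, and let $R_k$ be the value of $1/u_d$ after $k$ iterations. Then $\rho_d=\max_kR_k$. If $d$ is active, Taylor's formula gives

$$R_{k+1}\le1/U+R_k\big(1+\alpha B_d/2+3q\alpha^2B_d^2\big),$$

and $R_kv_d\le2$. Splitting at $|z_d|=5\sqrt\ell$ gives

$$\mathbb E_k|z_d\,\tilde g_k\cdot d|\le5\sqrt\ell\,\mathbb E_k|\tilde g_k\cdot d|+1/U .$$

For small $c_2$, Lemma 2 now implies

$$\mathbb E_kR_{k+1}\le(1+1/n)R_k+2/U+5\alpha\sqrt\ell\,\mathbb E_k|\tilde g_k\cdot d| .$$

This also holds if $d$ is inactive. Stop the process $(1+1/n)^{-k}R_k$ when $R_k$ first reaches a level $t$. We obtain

$$t\Pr(\rho_d\ge t)\le e\big((2n+1)/U+5\alpha\sqrt\ell\,D(d)\big).$$

Since $1/U\le\rho_d\le2U$, integration in $t$ gives $\mathbb E\rho_d\le C\ell\,(n/U+\alpha\sqrt\ell\,D(d))$. As $N^3n\le U$,

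$$\sum_d|a_d|\,\mathbb E\rho_d\le C\ell+C\ell^{3/2}\alpha\|x-x^0\|_D .$$

Insert this in (11) and add (9) and (10). The terms in $\log Q_n$ cancel, and $1/\eta+\ell^3\sqrt n\le C\ell/\alpha$. Q.E.D.

**Lemma 4.** With probability at least $1/5$, the run returns a point whose loss is at most $f_{\min}+\gamma/2$.

*Proof.* The function $F=f+h$ is M♮-convex by (F2) and is $2N^3$-Lipschitz. It satisfies $F\ge f_{\min}$ and $F(x^0)\le f_{\min}+2\gamma$.

Put $\kappa_j=2^{1-j}N^3$, and let $j_*\le C\ell$ be the first index with $\kappa_{j_*}\le1/K$. For $0\le j\le j_*$, let $x^j$ minimize $F(x)+\kappa_j\|x-x^0\|$. For $j=0$ we can and do take the point $x^0$ itself. Each $x^j$ has a subgradient of maximum norm at most $\kappa_j$, and

$$F(x^j)\le f_{\min}+2\gamma,\qquad\kappa_j\|x^j-x^0\|\le2\gamma .$$

In particular $\|x^j-x^0\|\le N^2$ and $\kappa_j\|x^{j+1}-x^j\|\le6\gamma$. Comparing $x^{j_*}$ with the image under (3) of a minimizer of $f$ in $S$ gives $F(x^{j_*})\le f_{\min}+5p$.

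Put $\omega=\sum_k\mathbb E[1/W(Y_k)]$. Define a probability law for a pair $(Y,g)$ by

$$\bar{\mathbb E}\,\varphi(Y,g)=\frac1\omega\sum_k\mathbb E\,\frac{\varphi(Y_k,g_k)}{W(Y_k)} .$$

The costs in Lemma 3 are then $D(d)=\omega\,\bar{\mathbb E}|g\cdot d|$. Let $\Xi(Y)=f(\lfloor Y\rfloor)+h(Y)-f_{\min}\ge0$ be the penalized excess loss. The subgradient inequalities and $\|Y-\lfloor Y\rfloor\|\le p$ give, for all $x'$,

$$F(x')\ge f_{\min}+\Xi(Y)+g\cdot(x'-Y)-p .$$

This bounds $F^*(g)$, and hence, for all $x$,

$$\beta(x,g)+\Xi(Y)\le g\cdot(Y-x)+F(x)-f_{\min}+p. \tag{12}$$

In particular, $\bar\beta=\max_j\bar{\mathbb E}\beta(x^j,g)$ is finite.

Apply Theorem 2 under this law to each pair $x^j,x^{j+1}$, with $M=2N^3$ and $\kappa=\kappa_j$. Summing the results gives

$$\|x^j-x^0\|_D\le C\ell^3\omega(\bar\beta+\gamma)\qquad\text{for all }j.$$

Since $\alpha\sqrt n=c_2\ell^{-7}$, we can fix $c_2$ so small that Lemma 3 gives

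$$\bar{\mathbb E}[g\cdot(Y-x^j)]\le R+\frac{\bar\beta+\gamma}{100},\qquad R:=\frac{Cp\ell}{\alpha\omega}.$$

Average (12) at an index $j$ attaining $\bar\beta$. We get $\bar\beta\le R+(\bar\beta+\gamma)/100+3\gamma$, so $\bar\beta+\gamma\le2R+5\gamma$. Averaging (12) at $j=j_*$ then gives

$$\bar{\mathbb E}\,\Xi\le R+\frac{2R+5\gamma}{100}+6p\le2R+\frac\gamma4 .$$

Let $b'=f_{\min}-L_0\in[b,4b]$, so that $W=\Xi+b'$. Multiplying the last inequality by $\omega$ gives

$$\sum_k\mathbb E\,\frac{\Xi(Y_k)-\gamma/4}{\Xi(Y_k)+b'}\le\frac{Cp\ell^8\sqrt n}{c_2}\le\frac{n\gamma}{12b'},$$

where the second inequality holds for large $C_1$.

The fraction on the left is always at least $-\gamma/(4b')$. It is at least $\gamma/(6b')$ when $\Xi(Y_k)\ge\gamma/2$. Let $p_*$ be the probability that $\Xi(Y_k)<\gamma/2$ for a uniformly chosen $k$. Then $(1-p_*)/6-p_*/4\le1/12$, so $p_*\ge1/5$. On that event $h(Y_k)<N^3$. Hence $Y_k\in S$ and $L(\lfloor Y_k\rfloor)<f_{\min}+\gamma/2$. Q.E.D.

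### C. Proof of Theorem 1 and Corollaries

*Proof of Theorem 1.* Take $G=1$. We have $L(0)\le f_{\min}+K$, which settles the case $\varepsilon\ge K$. Otherwise there are at most $4\ell$ stages.

Suppose that a stage starts with $L(\theta)\le f_{\min}+\gamma$. A median of sample means estimates a loss to within $\gamma/8$, with failure probability $\delta'$, from $O((1+\sigma^2/\gamma^2)\log(1/\delta'))$ measurements. Lemma 4 holds conditionally on all earlier runs. So $O(\log(\ell/\delta))$ runs, with $\log(1/\delta')=O(\log(\ell/\delta))$, suffice for the following event to have probability at least $1-\delta/(4\ell)$: all estimates are accurate and some run succeeds. On this event the selected point has loss at most $f_{\min}+\gamma/2+\gamma/4$, as the next stage requires.

A union bound over the stages proves correctness. Each run makes $O(\ell n)=O(\ell^{17}p^2(1+\sigma^2/\varepsilon^2))$ measurements, which gives the stated total. Q.E.D.

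*Comment 1:* The inner product condition of [23] prescribes the sign of the inner product between a mean gradient and the displacement from the optimum. Theorem 2 and (12) show that, under M♮-convexity, an inner product of this kind also bounds the absolute slopes along a route to a nearly optimal point. This lets the algorithm keep its perturbations large along that route.

*Comment 2:* Since $K$ enters only through logarithms, Theorem 1 also covers losses on all of $\mathbb Z^p$, the setting of [23], if they have a $G$-Lipschitz M♮-convex extension and a minimizer in a known bounded set. It suffices to enclose that set in a translated simplex.

The next two corollaries give situations with no restriction on $\varepsilon$.

**Corollary 1.** Let $f$ be M♮-convex with domain $S$ and $G$-Lipschitz there. Suppose that it can be measured at every point of $S$, with noise as in Section II-A. Then, for every $\varepsilon>0$, an $\varepsilon$-optimal point can be found with probability at least $1-\delta$ from $\tilde O(p^2(1+\sigma^2/\varepsilon^2))$ measurements.

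*Proof.* Extend $f$ by (F3). For a positive integer $R$, apply Theorem 1 to $x\mapsto f(x/R)$, with budget $RK$ and Lipschitz constant $G/R$. Take

$$R=\lceil C(p+K+\sigma/G)^2(1+G/\varepsilon)^2\rceil$$

with $C$ large. Then the new value of $\ell$ is $O(\log R)$, and the condition $\varepsilon\ge C_0\ell^8pG/R$ holds. Q.E.D.

**Corollary 2.** Let $L(\theta)=\sum_{I\in\mathcal I}L_I(\sum_{i\in I}\theta_i)$ be $G$-Lipschitz on $\Theta$. Here $\mathcal I$ is an unknown family of intervals of $\{1,\dots,p\}$, any two of which are nested or disjoint, and the $L_I$ are unknown convex functions on $\mathbb Z$. Then, for every $\varepsilon>0$, expected excess loss at most $\varepsilon$ can be reached with $\tilde O(p^2(1+(\sigma^2+p^2G^2)/\varepsilon^2))$ measurements in $\Theta$.

*Proof.* Interpolating each $L_I$ linearly gives a laminar convex function $f$ on $S$, and such functions are M♮-convex [14]. We use systematic rounding. For $x\in S$ and $\upsilon$ uniform on $[0,1)$, define $X\in\Theta$ by

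$$X_1+\dots+X_i=\lfloor x_1+\dots+x_i+\upsilon\rfloor .$$

Each interval sum of $X$ is an unbiased rounding of that of $x$ to an adjacent integer. Hence $\mathbb EL(X)=f(x)$ and $\min_Sf=\min_\Theta L$. Using the same $\upsilon$ at two points shows that $f$ is $2pG$-Lipschitz.

Any two outcomes of $X$ are within distance $p$. So measuring $L(X)$ measures $f(x)$ with variance at most $\sigma^2+p^2G^2$. For $\varepsilon<KG$, apply Corollary 1 with accuracy $\varepsilon/2$ and $\delta=\varepsilon/(4KG)$, and round its output in the same way. For larger $\varepsilon$, return $0$. Q.E.D.

## IV. Comparison with Finite Differences and with Arbitrary Methods

Call a method *pairwise* if it observes only differences of two fresh measurements, taken at points that differ by a multiple of one transfer. The base points and step lengths may be chosen adaptively. This includes coordinate finite differences and local search by paired comparisons.

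**Theorem 3.** Let $K\ge p$, and let the noise be independent $\mathcal N(0,\sigma^2)$. Consider a randomized method that makes at most $T\ge1$ measurements and returns $\theta\in\Theta$. Let

$$\mathcal R=\sup_{L\in\mathcal L}\big(\mathbb EL(\theta)-\min_\Theta L\big).$$

There is an absolute constant $c>0$ such that:

(a) $\mathcal R\ge c\min\{KG,\ p\sigma/\sqrt T\}$.

(b) If the method is pairwise, then $\mathcal R\ge c\min\{KG,\ p^{3/2}\sigma/\sqrt T\}$.

(c) If $T\le e^{p/32}/10$, then $\mathcal R\ge cpG$, even when $\sigma=0$.

Parts (a) and (b) hold already for separable convex losses.

*Proof.* For (a) and (b), assume $\sigma>0$. We use Assouad's method [22]. Put $H=\lfloor K/p\rfloor$, take $0<w\le GH$, and for $a\in\{\pm1\}^p$ let

$$f_a(x)=\sum_i\max\{a_iw(x_i-H)/H,\ G(x_i-H)\}.$$

On $x_i\ge0$, the $i$th term is minimized at $0$ if $a_i=1$ and at $H$ if $a_i=-1$. These choices are jointly feasible. Guess $a_i=1$ exactly when $\theta_i\le H/2$. Each wrong guess costs at least $w/2$.

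Let $a$ be uniform, and consider the Kullback–Leibler divergence between the laws of the observations before and after flipping $a_i$. If its average over $a$ and $i$ is at most $1/2$, then Pinsker's inequality shows that at least $p/4$ guesses are wrong in expectation. In that case $\mathcal R\ge pw/8$.

Flipping $a_i$ changes each loss value by at most $2w$, so the divergence is at most $2Tw^2/\sigma^2$. Taking $w=\min\{GH,\sigma/(2\sqrt T)\}$ proves (a).

A pairwise method sees at most $T/2$ differences, each with noise variance $2\sigma^2$. The mean of a difference depends on at most two signs, and flipping either changes it by at most $2w$. The average divergence is thus at most $Tw^2/(p\sigma^2)$. Taking $w=\min\{GH,\sigma\sqrt{p/(2T)}\}$ proves (b).

For (c), we hide a partition in the manner of [3]. Rescale so that $G=2$. Suppose first that $p$ is even. Choose an even $C^2$ function $\chi$ that vanishes on $[-p/4,p/4]$ and satisfies $0\le\chi''\le1/(3p)$ and $\chi(p/2)\ge p/100$. For $a\in\{\pm1\}^p$ with $\sum_ia_i=0$, put

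$$\varphi_a(x)=\frac12\sum_i\Big(x_i-\frac12\Big)^2+\frac1{2p}\Big(\sum_ix_i-\frac p2\Big)^2-\chi(a\cdot x).$$

This function is strongly convex, and the inverse of its Hessian is

$$I-\frac{\mathbf 1\mathbf 1^T}{2p}+\frac{\chi''}{1-p\chi''}\,aa^T .$$

The off-diagonal entries are nonpositive and the row sums are $1/2$. This matrix is the Hessian of the conjugate, so $\varphi_a$ is M♮-convex by (F1).

On $[0,1]^p$ the partial derivatives of $\varphi_a$ are bounded by $2$. Restricting to this cube and applying (F3) gives a loss in $\mathcal L$,

$$L_a(\theta)=\varphi_a(\bar\theta)+2\|\theta-\bar\theta\|,\qquad\bar\theta_i=\min\{\theta_i,1\}.$$

At the feasible point $(\mathbf 1+a)/2$ its value is at most $p/8-p/100$. Unless $|a\cdot\bar\theta|>p/4$, the value $L_a(\theta)$ is the same as with $\chi=0$, and is at least $p/8$.

Run the method on the loss with $\chi=0$, which does not depend on $a$. Draw $a$ uniformly among balanced sign vectors. By Hoeffding's inequality for sampling without replacement, the probability that a query or the output has $|a\cdot\bar\theta|>p/4$ is at most $2(T+1)e^{-p/32}\le1/2$. Outside this event the method behaves identically on $L_a$ and has excess loss at least $p/100$. For odd $p$, ignore the last coordinate; the bound $2(T+1)e^{-(p-1)/32}\le1/2$ still holds. Q.E.D.

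**Corollary 3.** Let $K\ge p$, let $\ell$ be as in Theorem 1, and let the noise be independent $\mathcal N(0,\sigma^2)$. There are absolute constants $c,C>0$ such that, for $C\ell^{20}p^2\le T\le e^{p/32}/10$, the minimax expected excess loss over $\mathcal L$ lies between $c$ and $C\ell^{10}$ times

$$\min\Big\{KG,\ \frac{p\sigma}{\sqrt T}+pG\Big\}.$$

*Proof.* The lower bound combines parts (a) and (c) of Theorem 3. For the upper bound, either return $0$ or apply Theorem 1 with $\delta=1/(2K)$ and $\varepsilon$ a large constant times $\ell^{10}p(\sigma/\sqrt T+G)$. The failure event adds at most $2KG\delta=G$ to the expected excess loss. Q.E.D.

## V. Conclusion

For allocation losses with a Lipschitz M♮-convex extension, simultaneous perturbation with learned transfer sizes attains, up to logarithms, the noise dependence that separable losses already require. For $K\ge p$, Gaussian noise with $\sigma\ge\varepsilon$, and $C_0\ell^8pG\le\varepsilon\le cKG$, its saving over pairwise methods is at least a factor of $p$, up to logarithms. Thus the advantage of SPSA extends to this nonsmooth discrete setting.

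Two questions remain. First, the exponential lower bound does not apply to discrete M♮-convex losses, for which the method of [17] reaches any accuracy. We do not know whether the rate $p^2\sigma^2/\varepsilon^2$ holds for all such losses below the rounding scale. Second, the logarithmic factors are large, and we make no claim of practical performance. It would be useful to obtain the same rate from a recursion as simple as that of [23].
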